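\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\Np{\mathbb{N}_+}
\def\Ex{\mathbb{E}}
\def\A{\mathcal{A}}

\begin{document}

\title{Recruiting Two Types of Crowdsource Vehicles for a
High-definition Map: A Short Proof of the Threshold Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A company that buys map updates from passing vehicles has to weigh the
age of its map against its payments. Ye, Luo, Liu, and Huang modeled this
choice as an average-cost Markov decision process with two vehicle types,
independent Bernoulli arrivals, and a positively weighted quadratic age
loss. Their main theorem says that some optimal policy has one of four
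threshold structures, selected by explicit conditions on the parameters.
We give a short, self-contained proof. We solve the optimality equation
by a finite backward recursion and the intermediate value theorem, verify
optimality by a telescoping sum, and read the four structures from the
minimum of four straight lines. The proof needs no discounted problem,
no limit of policies, and no existence theorem for Markov decision
processes. It also covers the boundary parameters that the original four
conditions omit.
\end{abstract}

\section{Introduction}
Autonomous vehicles rely on high-definition (HD) maps, and these maps go
stale as road conditions change. A map company can refresh its map by
paying ordinary vehicles for sensor data. Some vehicles are cheap but
unreliable, while others are more expensive and more reliable. The company
must therefore decide whom to recruit at each value of the map's age of
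information (AoI).

Ye \textit{et al.}~\cite{ye} studied this question for two vehicle types
with independent Bernoulli arrivals and a quadratic AoI loss. They showed
that an optimal policy passes, as the AoI grows, through one of four lists
of actions \cite[Theorem~1]{ye}.

A proof has to overcome two difficulties. First, the Markov decision
process (MDP) has infinitely many states and unbounded costs, so the
existence of an optimal policy needs an argument. Second, one must find
out which actions are needed and in what order. The proof in \cite{ye}
uses six lemmas, a six-branch case analysis of an auxiliary discounted MDP,
and Sennott's vanishing-discount theorem \cite{sennott}.

Our starting point is that the best action at large ages can be named in
advance. This gives a formula for the relative values at those ages, in
which the average cost is the only unknown. Finitely many backward steps
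then give the remaining values.

For the model of \cite{ye}, with a positive weight on the AoI loss, our
contributions are as follows.
\begin{itemize}
\item \textit{A Direct Construction:} One scalar equation produces a
monotone solution of the optimality equation, and a short induction
verifies it against all policies. These two steps replace the discounted
MDP and the general theory applied to it.
\item \textit{A Short Classification:} The two four-action structures
follow by sorting lines by slope. The two three-action structures follow
by comparing two lines at two points.
\item \textit{The Full Theorem:} We obtain all four cases of
\cite[Theorem~1]{ye} and the missing boundary case, without using any
result from the references.
\end{itemize}

\section{Related Works}
We review two lines of work: threshold results for AoI control, and direct
solutions of average-cost problems.

On threshold results, the closest work is \cite{ye}. The theorem is
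theirs, as is the observation that comparisons between actions are affine
in one increasing function of the age. Our function $F$ is the
undiscounted counterpart of theirs. The extended version \cite{ye2} allows
more vehicle types and uses a slightly different AoI loss. Its main text
first reduces the problem to stationary policies, and then gives separate
results on the threshold form, the ordering by success probability, and
the choice of the next action. The route through discounted problems taken
in \cite{ye} is common in AoI control \cite{hsu,yao}. Earlier, Altman
\textit{et al.}~\cite{altman} obtained a two-threshold policy for three
actions, with a condition under which the middle action is skipped. Their
age is capped, so their state space is finite. Our proof treats the
unbounded age directly.

On direct solutions, Tripathi and Modiano~\cite{tripathi} solved a
two-action AoI problem, expressing its threshold through geometric series
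of the kind that we use at large ages. Mukherjee
\textit{et al.}~\cite{mukherjee} characterized the threshold of a
single-source problem in terms of the unknown average cost. Tuning a trial
average cost until the value of a reference state vanishes is a known
device for finite MDPs; see Bertsekas~\cite{bertsekas}. Verification by
telescoping \cite{puterman} and monotone selection of minimizers
\cite{topkis} are also standard. Our contribution is to combine these
ideas, together with the induction in Lemma~\ref{lem:verify} and the
two-point comparison \eqref{eq:two}, into a complete elementary proof.

\section{System Model}
We recall the model of \cite{ye}. Section~\ref{sec:overview} describes
the vehicles, Section~\ref{sec:cost} the cost, and
Section~\ref{sec:problem} the optimization problem.

\subsection{Overview of the recruitment process}\label{sec:overview}
Time is divided into slots $t\in\Np=\{1,2,\dots\}$. In each slot, a
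vehicle of type $i\in\{L,H\}$ arrives with probability $p_i$. If recruited,
it is paid $c_i$ and supplies usable data with probability $r_i$. A weight
$\beta$ measures the importance of freshness.

\begin{assumption}\label{ass}
Arrivals and data qualities are independent across types and slots.
Moreover, $p_L,p_H\in(0,1]$, $0<r_L<r_H\le1$, $0\le c_L<c_H$, and
$0<\beta\le1$.\footnote{The positivity conditions are implicit in
\cite{ye}. The ratios in its theorem require $p_ir_i>0$, and for $\beta=0$
there is no reason to pay for an update.}
\end{assumption}

Before each slot, the company picks an action in $\A=\{N,L,H,B\}$:
recruit nobody, type $L$ only, type $H$ only, or both types. The
probability $Q_a$ of an update and the expected payment $E_a$ are
\begin{equation}\label{eq:QE}
\begin{aligned}
Q_N&=0, & E_N&=0,\\
Q_i&=p_ir_i, & E_i&=p_ic_i \quad (i=L,H),\\
Q_B&=Q_L+Q_H-Q_LQ_H, & E_B&=E_L+E_H.
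\end{aligned}
\end{equation}
Note that $Q_L<1$, whereas $Q_H=1$ is allowed.

\subsection{Company's cost function}\label{sec:cost}
Taking action $a$ at age $\delta\in\Np$ costs
\begin{equation}
u(\delta,a)=(1-\beta)E_a+\beta(1-Q_a)\delta^2 .
\end{equation}

\subsection{Problem Formulation}\label{sec:problem}
The state of the MDP $\Lambda$ is the age $\delta(t)$. Under action $a$,
the next age is $1$ with probability $Q_a$ and $\delta(t)+1$ otherwise.
We allow randomized, history-dependent policies. For a policy $\phi$ with
actions $a(t)$ and a given initial age, put
\begin{equation}
U_T(\phi)=\Ex^\phi\sum_{t=1}^T u(\delta(t),a(t)),\qquad U_0(\phi)=0.
\end{equation}
We call $\phi^*$ \emph{optimal} if, for every initial age, the limit
$J(\phi^*)=\lim_T U_T(\phi^*)/T$ exists and is at most
$\liminf_T U_T(\phi)/T$ for every policy $\phi$.

\begin{definition}
A deterministic stationary policy $\phi:\Np\to\A$ is
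\emph{threshold-type with order} $(a_0,\dots,a_k)$ if there are integers
$1\le\delta_{a_1}\le\dots\le\delta_{a_k}$ such that $\phi$ takes $a_0$
for $\delta<\delta_{a_1}$, takes $a_j$ for
$\delta_{a_j}\le\delta<\delta_{a_{j+1}}$ when $0<j<k$, and takes $a_k$
for $\delta\ge\delta_{a_k}$.
\end{definition}
As in \cite{ye}, the inequalities between thresholds are weak, so an
action may occupy an empty range of ages.

\section{Main Results}
Section~\ref{sec:structure} states the structure theorem and explains the
idea of the proof. Section~\ref{sec:thresholds} locates the thresholds.
Both use the following quantities from \cite{ye}.

\begin{definition}
The \emph{cost-effectiveness} of type $i$ is $\eta_i=E_i/Q_i=c_i/r_i$.
When $Q_a\ne Q_{a'}$, the \emph{marginal cost-effectiveness} of a switch
from $a$ to $a'$ is $\gamma_{a,a'}=(E_{a'}-E_a)/(Q_{a'}-Q_a)$.
\end{definition}

\subsection{Characterization of an optimal policy}\label{sec:structure}
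Write
\[
\rho=\frac{\eta_L}{\eta_H},\qquad \kappa=\frac{1-Q_H}{1-Q_L}.
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, the MDP $\Lambda$ has an optimal deterministic
stationary policy that is threshold-type with the following order.
\begin{enumerate}
\item \textbf{LH structure:} $(N,L,H,B)$, if $Q_L\le Q_H$ and
$\kappa<\rho<1$.
\item \textbf{HL structure:} $(N,H,L,B)$, if $Q_L>Q_H$ and
$1<\rho<\kappa$.
\item \textbf{None-L structure:} $(N,H,B)$, if $\rho\ge\max\{1,\kappa\}$.
\item \textbf{None-H structure:} $(N,L,B)$, if $\rho\le\min\{1,\kappa\}$.
\end{enumerate}
\end{theorem}

This is \cite[Theorem~1]{ye}, except that the inequality in case~4 is
strict there. With equality included, the cases cover all parameters,
because $\kappa-1$ has the sign of $Q_L-Q_H$.

The complete proof is in the appendices. Its idea is as follows. If a
missed update carries a penalty $x$, then action $a$ has expected cost
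\begin{equation}\label{eq:line}
\ell_a(x)=(1-\beta)E_a+(1-Q_a)x .
\end{equation}
We construct a penalty $F(\delta)$, increasing in $\delta$ and at least
$\beta\delta^2$, such that it is optimal to choose a lowest line at
$x=F(\delta)$. As the age grows, the choice moves to flatter lines. In
cases 3 and 4, one line is never strictly lowest and can be dropped.

\subsection{Location of the thresholds}\label{sec:thresholds}
The same picture recovers the threshold bounds of \cite{ye}. This
corollary is not needed for Theorem~\ref{thm}.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds and $Q_H<1$. The policy in
Theorem~\ref{thm} can be chosen so that, for consecutive actions $a,a'$ in
its order,
\begin{align*}
\delta_{a'}&=\min\{\delta\in\Np: F(\delta)>(1-\beta)\gamma_{a,a'}\}\\
&\le\Big\lfloor\sqrt{(1-\beta)\gamma_{a,a'}/\beta}\Big\rfloor+1,
\end{align*}
where $F$ is the function in Lemma~\ref{lem:construct}.
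\end{corollary}

\section{Conclusion and Future Work}
For two vehicle types with Bernoulli arrivals and a positively weighted
quadratic AoI loss, the four threshold structures follow from a backward
recursion, a telescoping sum, and a comparison of straight lines. The
construction relies on every update returning the system to the same
state. Under Markov arrivals there would be several such states, and a
single scalar equation would no longer suffice. It would be interesting to
find a comparably short argument in that setting.

\begin{thebibliography}{11}
\bibitem{ye} W.~Ye, Y.~Luo, B.~Liu, and J.~Huang, ``Recruiting
heterogeneous crowdsource vehicles for updating a high-definition map,''
arXiv:2603.27109, 2026.
\bibitem{sennott} L.~I. Sennott, ``Average cost optimal stationary
policies in infinite state Markov decision processes with unbounded
costs,'' \emph{Oper. Res.}, vol.~37, no.~4, pp.~626--633, 1989.
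\bibitem{ye2} W.~Ye, Y.~Luo, B.~Liu, and J.~Huang, ``Efficient and
cost-effective vehicle recruitment for HD map crowdsourcing,''
arXiv:2603.27102, 2026.
\bibitem{hsu} Y.-P. Hsu, E.~Modiano, and L.~Duan, ``Scheduling algorithms
for minimizing age of information in wireless broadcast networks with
random arrivals: The no-buffer case,'' arXiv:1712.07419, 2017.
\bibitem{yao} G.~Yao, C.-C. Wang, and N.~B. Shroff, ``Age minimization
with energy and distortion constraints,'' arXiv:2302.13479, 2023.
\bibitem{altman} E.~Altman, R.~El-Azouzi, D.~S. Menasch\'e, and Y.~Xu,
``Forever young: Aging control for smartphones in hybrid networks,''
arXiv:1009.4733, 2010.
\bibitem{tripathi} V.~Tripathi and E.~Modiano, ``A Whittle index approach
to minimizing functions of age of information,'' arXiv:1908.10438, 2019.
\bibitem{mukherjee} A.~Mukherjee, J.~Kuri, and C.~Singh, ``Lagrange index
based scheduling for minimizing age of updates from heterogeneous
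sources,'' arXiv:2604.18077, 2026.
\bibitem{bertsekas} D.~P. Bertsekas, ``A new value iteration method for
the average cost dynamic programming problem,'' \emph{SIAM J. Control
Optim.}, vol.~36, no.~2, pp.~742--759, 1998.
\bibitem{puterman} M.~L. Puterman, \emph{Markov Decision Processes:
Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{topkis} D.~M. Topkis, ``Minimizing a submodular function on a
lattice,'' \emph{Oper. Res.}, vol.~26, no.~2, pp.~305--321, 1978.
\end{thebibliography}

\section{Appendices: Proofs of Main Results}
\subsection{Preliminaries}
Let $\Phi(x)=\min_{a\in\A}\ell_a(x)$ be the minimum of the lines
\eqref{eq:line}. It is continuous and nondecreasing on $\mathbb{R}$, and
nonnegative for $x\ge0$. Note that $u(\delta,a)=\ell_a(\beta\delta^2)$.

\begin{lemma}\label{lem:construct}
There are a number $g\ge0$ and a nondecreasing function
$h:\Np\to\mathbb{R}$ with $h(1)=0$ such that, writing
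$F(\delta)=\beta\delta^2+h(\delta+1)$,
\begin{equation}\label{eq:opt}
g+h(\delta)=\Phi(F(\delta))\qquad(\delta\in\Np).
\end{equation}
Moreover, there are constants $C\ge1$ and $D\ge0$ with
\begin{equation}\label{eq:growth}
h(\delta)\le C\,u(\delta,a)+D\qquad(\delta\in\Np,\ a\in\A).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

In particular, $F$ is increasing and $F(\delta)\ge\beta\delta^2\to\infty$.
Call $\phi:\Np\to\A$ \emph{greedy} if $\phi(\delta)$ minimizes
$\ell_a(F(\delta))$ over $a\in\A$ for every $\delta$.

\begin{lemma}\label{lem:verify}
Every greedy policy is optimal, with average cost $g$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
\emph{Step 1: at every $x$, some action in the stated list attains
$\Phi(x)$.} In cases 1 and 2 the list contains all actions.

In case 3, put $\theta_i=(1-\beta)\eta_i$, so that $\theta_L\ge\theta_H$
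and $\theta_L\ge\kappa\theta_H$. For $\{i,j\}=\{L,H\}$, Eq.~\eqref{eq:QE}
gives
\begin{align*}
\ell_i(x)-\ell_N(x)&=Q_i(\theta_i-x),\\
\ell_B(x)-\ell_j(x)&=Q_i\big(\theta_i-(1-Q_j)x\big).
\end{align*}
Hence $\ell_N\le\ell_L$ to the left of $x_1=\theta_L$, with equality at
$x_1$. Likewise, $\ell_B\le\ell_L$ to the right of
$x_2=\theta_H/(1-Q_L)$, with equality at $x_2$. At these two points,
\begin{equation}\label{eq:two}
\begin{aligned}
(\ell_L-\ell_H)(x_1)&=(\ell_N-\ell_H)(x_1)\\
&=Q_H(\theta_L-\theta_H)\ge0,\\
(\ell_L-\ell_H)(x_2)&=(\ell_B-\ell_H)(x_2)\\
&=Q_L(\theta_L-\kappa\theta_H)\ge0.
\end{aligned}
\end{equation}
Since $\ell_L-\ell_H$ is affine, $\ell_H\le\ell_L$ between $x_1$ and
$x_2$. So at every $x$, one of $N,H,B$ is at least as good as $L$.

Case 4 with $Q_H<1$ is the same argument with $L$ and $H$ exchanged. In
case 4 with $Q_H=1$, the hypothesis forces $c_L=0$, so $\ell_H=\ell_B$ and
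$H$ is again unnecessary.

\emph{Step 2: the list is traversed in order.} Let $\phi(\delta)$ be the
first action in the list that attains $\Phi(F(\delta))$. This policy is
greedy, hence optimal by Lemma~\ref{lem:verify}. In all four cases $Q_a$
is nondecreasing along the list. Thus, if $a$ precedes $a'=\phi(\delta)$,
the function $\ell_{a'}-\ell_a$ is nonincreasing. It is negative at
$F(\delta)$, and therefore at $F(\delta')$ for all $\delta'>\delta$. So
$\phi$ never moves backward in the list.

\emph{Step 3: the thresholds are finite.} Since $F(\delta)\to\infty$,
there is an age $\delta_0$ from which the chosen line has the smallest
slope, that is, $Q_{\phi(\delta)}=Q_B$. If $Q_H<1$, this means that
$\phi(\delta)=B$ for $\delta\ge\delta_0$. If $Q_H=1$, it means that an
update is certain at these ages, so an age above $\delta_0$ can occur only
in slot~$1$. We then reset $\phi(\delta)$ to $B$ for $\delta>\delta_0$.
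This changes no transition probability and at most the cost of slot~$1$,
so $\phi$ stays optimal.

For each listed action $a\ne N$, let $\delta_a$ be the first age at which
$\phi$ takes $a$ or a later action of the list. These are the required
thresholds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
We first check that $\gamma$ increases along each list. In case 1 we have
$Q_L<Q_H$, $\gamma_{N,L}=\eta_L$, $\gamma_{H,B}=\eta_L/(1-Q_H)$, and
\begin{align*}
\gamma_{L,H}-\gamma_{N,L}&=\frac{Q_H(\eta_H-\eta_L)}{Q_H-Q_L}>0,\\
\gamma_{H,B}-\gamma_{L,H}
&=\frac{Q_H(\eta_L-\kappa\eta_H)}{\kappa(Q_H-Q_L)}>0.
\end{align*}
In case 3, $\gamma_{N,H}=\eta_H\le\eta_L<\gamma_{H,B}$. Cases 2 and 4 are
symmetric.

For consecutive actions $a,a'$, we have $\ell_{a'}(x)<\ell_a(x)$ exactly
when $x>(1-\beta)\gamma_{a,a'}$. As these crossing points are ordered, the
first minimizer at $x$ is $a'$ or a later action exactly when
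$x>(1-\beta)\gamma_{a,a'}$. Taking $x=F(\delta)$ gives the formula, and
$F(\delta)\ge\beta\delta^2$ gives the bound.
\end{proof}

\section*{Appendix A: Proof of Lemma~\ref{lem:construct}}
One of the four lines, say $\ell_b$, is lowest for all large $x$. It has
the smallest slope, $q=1-Q_B<1$. Fix an integer $m\ge2$ such that
$\ell_b=\Phi$ on $[\beta m^2,\infty)$. For a trial value $g\ge0$, define
(with $q^0=1$)
\begin{align}
h(\delta)&=\sum_{n\ge0}q^n\big(u(\delta+n,b)-g\big),
&&\delta\ge m,\label{eq:tail}\\
h(\delta)&=\Phi\big(\beta\delta^2+h(\delta+1)\big)-g,
&&\delta<m,\label{eq:head}
\end{align}
where \eqref{eq:head} is applied for $\delta=m-1,\dots,1$ in turn. Put
$F(\delta)=\beta\delta^2+h(\delta+1)$. Splitting off the term $n=0$ in
\eqref{eq:tail} gives
\begin{equation}\label{eq:tail2}
g+h(\delta)=\ell_b(F(\delta))\ge\Phi(F(\delta))\qquad(\delta\ge m).
\end{equation}

\emph{Monotonicity.} For $\delta\ge m$, the inequality
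$h(\delta)\le h(\delta+1)$ holds term by term in \eqref{eq:tail}. If
$\delta<m$ and $h(\delta+1)\le h(\delta+2)$, then
$F(\delta)\le F(\delta+1)$, so \eqref{eq:head} and \eqref{eq:tail2} give
\[
g+h(\delta)=\Phi(F(\delta))\le\Phi(F(\delta+1))\le g+h(\delta+1).
\]
By downward induction, $h$ is nondecreasing.

\emph{Choice of $g$.} By \eqref{eq:tail} and \eqref{eq:head}, each
$h(\delta)$ is a continuous nonincreasing function of $g$ that is
nonnegative at $g=0$. It follows that $h(1)=\Phi(\beta+h(2))-g$ tends to
$-\infty$ as $g\to\infty$. By the intermediate value theorem, we can fix
$g\ge0$ with $h(1)=0$. Then $h\ge0$, so $F(\delta)\ge\beta m^2$ for
$\delta\ge m$, and equality holds in \eqref{eq:tail2}. Together with
\eqref{eq:head}, this proves \eqref{eq:opt}.

\emph{Growth.} For $\delta\ge m$ and any $a$, the inequality
$\delta+n\le(n+1)\delta$ and the choice of $m$ give
\[
u(\delta+n,b)\le(n+1)^2u(\delta,b)\le(n+1)^2u(\delta,a).
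\]
For $\delta<m$ we have $h(\delta)\le h(m)$. Hence \eqref{eq:growth} holds
with $C=\sum_{n\ge0}(n+1)^2q^n$ and $D=h(m)$. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:verify}}
Fix any policy and initial age. All expectations below are finite, because
$\delta(t)<\delta(1)+t$. Since $h(1)=0$, the expected next value of $h$
after action $a$ at age $\delta$ is $(1-Q_a)h(\delta+1)$. By
\eqref{eq:opt},
\[
u(\delta,a)+(1-Q_a)h(\delta+1)=\ell_a(F(\delta))\ge g+h(\delta).
\]
Taking expectations and summing over $t=1,\dots,T$ yields
\begin{equation}\label{eq:tele}
U_T+\Ex\,h(\delta(T+1))\ge gT+h(\delta(1))\qquad(T\ge0),
\end{equation}
with equality for a greedy policy. As $h\ge0$, a greedy policy satisfies
\begin{equation}\label{eq:upper}
U_T\le gT+h(\delta(1)).
\end{equation}

For an arbitrary policy, \eqref{eq:growth} bounds the terminal term in
\eqref{eq:tele} in terms of the cost of the next slot, so
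\[
U_T+C(U_{T+1}-U_T)+D\ge gT.
\]
With $e_T=U_T-gT+Cg+D$, this reads $Ce_{T+1}\ge(C-1)e_T$. Since $e_0\ge0$
and $C\ge1$, every $e_T$ is nonnegative. Thus every policy satisfies
\begin{equation}\label{eq:lower}
U_T\ge gT-Cg-D\qquad(T\ge0).
\end{equation}
Dividing \eqref{eq:upper} and \eqref{eq:lower} by $T$ shows that
$\liminf_T U_T/T\ge g$ for every policy, and that $U_T/T\to g$ for a
greedy one. \qed

\end{document}
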